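# Positive Kuhn–Tucker multipliers for quasi interior efficiency in set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions that are weakly efficient with respect to the quasi interior of an ordering cone need not admit a linear scalarization. We prove that the Kuhn–Tucker theorem nevertheless holds for them, with a positive operator multiplier and complementary slackness. The problem is closed and convex and satisfies a Slater-type condition, the decision space is a reflexive Banach space, and the constraint cone is finite-dimensional and polyhedral. The ordering cone is a closed, pointed, generating cone in a Fréchet space, and no proper closed face meets its nonempty quasi interior. The result holds for the vector criterion, and for the set criterion under stated restrictions on the optimal value. The conditions on the decision space and on the two cones are also necessary when the objective space is separable and reflexive, the ordering cone has empty interior, the decision space has dimension at least three, and the finite-dimensional constraint cone is not a subspace.

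*2020 Mathematics Subject Classification.* 90C46, 90C29, 49N15, 46A40.

*Key words and phrases.* Set-valued optimization, quasi interior, Kuhn–Tucker theorem, positive operator, closed face, Baire category.

## 1. Introduction

Let $X$, $Y$, $Z$ be real locally convex spaces, let $K\subset Y$ and $C\subseteq Z$ be convex cones, and let $F:X\to\mathcal P(Y)$ and $G:X\to\mathcal P(Z)$ be set-valued functions. Consider the problem

$$(P)\qquad \min_{G(x)\cap(-C)\neq\emptyset}F(x).$$

Its solutions are defined either by the **vector criterion**, which compares points of the image, or by the **set criterion** of D. Kuroiwa [10], which compares whole values.

The Kuhn–Tucker theorem asserts that, under convexity and a Slater condition, a weakly efficient solution $\bar x$ remains weakly efficient for a Lagrangian $F+T\circ G$. The linear operator $T$ is positive, that is, $T(C)\subseteq K$, and it vanishes on $G(\bar x)\cap(-C)$. For the vector criterion and $\operatorname{int}K\ne\emptyset$ this is classical; see H. W. Corley [2] and D. T. Luc [11]. E. Hernández and L. Rodríguez-Marín [8] treated the set criterion.

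The positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, have empty interior. This led Z. A. Zhou and X. M. Yang [16], A. Grad [5], S.-M. Grad and E.-L. Pop [6] and C. Gutiérrez [7] to define weak efficiency through the quasi interior or the quasi-relative interior. The multiplier theorems known to us in this setting rest on linear scalarization, which requires an additional hypothesis. For example, the strong duality theorem [5, Theorem 5.7] assumes that

$$(\bar y,0)\notin\operatorname{qri}\big((F,G)(X)+K\times C\big)\quad\text{for some }\bar y\in F(\bar x).\tag{1.1}$$

This condition supplies a supporting functional, and it does not follow from efficiency. A calculus rule conjectured in [6] would have made scalarization automatic for the vector criterion, but C. Zălinescu [15] disproved it.

We prove the Kuhn–Tucker theorem without scalarization. Let $Y$ be a Fréchet space, let $K$ be closed and pointed with $\operatorname{qi}K\neq\emptyset$, and let $Z$ be finite-dimensional. For closed convex problems satisfying a Slater-type condition, the theorem holds under the vector criterion whenever

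1. $X$ is a reflexive Banach space;
2. $C$ is polyhedral;
3. $K-K=Y$, and no proper closed face of $K$ meets $\operatorname{qi}K$.

The third condition is automatic in Fréchet lattices. For the set criterion of [5], the theorem holds if $F(\bar x)$ has a least element or, in a lattice, is generated by a polytope. For a uniform version of that criterion, it suffices that $F(\bar x)$ has a lower bound.

Section 2 collects known facts. Section 3 discusses the third condition and the set relations. Section 4 contains the main tool, an interpolation theorem proved by Baire category, which replaces the separation theorem.

In Section 5 we derive the multiplier rule and its converse. The converse says that all three conditions are necessary if $Y$ is separable and reflexive, $\operatorname{int}K=\emptyset$, $X$ is a Banach space of dimension at least three, and $C$ is closed and not a subspace.

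Section 6 presents a linear problem with values in $\ell^2$ and $m$ constraints for which (1.1) fails and every multiplier has rank $m$.

## 2. Preliminaries

The **quasi interior** of a convex subset $M$ of a locally convex space $Y$ is

$$\operatorname{qi}M:=\{y\in M:\operatorname{cl}\operatorname{cone}(M-y)=Y\}.$$

The **quasi-relative interior** $\operatorname{qri}M$ is obtained by requiring only that $\operatorname{cl}\operatorname{cone}(M-y)$ be a subspace (J. M. Borwein and A. S. Lewis [1]). Our standing hypotheses are

$$\begin{cases}Y\neq\{0\}\text{ is a Fréchet space;}\\ K\subset Y\text{ is a closed, pointed, convex cone;}\\ Q:=\operatorname{qi}K\neq\emptyset.\end{cases}\tag{2.1}$$

Let $K^+\subseteq Y^*$ be the dual cone. For $q\in K$ one has (see [5, Section 2])

$$q\in Q\iff \langle y^*,q\rangle>0\ \text{ for all }y^*\in K^+\setminus\{0\}.\tag{2.2}$$

Consequently $Q+K=Q$, $\lambda Q=Q$ for $\lambda>0$, and $K\cap(-Q)=\emptyset$.

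The cone $K$ is **generating** if $K-K=Y$. A **face** of $K$ is a convex subcone $J$ such that $k,k'\in K$ and $k+k'\in J$ imply $k,k'\in J$. It is **proper** if $J\ne K$. A set $V\subseteq Y$ is **minorized** if $V\subseteq b+K$ for some $b\in Y$.

Projection along a compact factor is a closed map. Hence *the projection of an $F_\sigma$ set along a $\sigma$-compact factor is an $F_\sigma$ set*. We use this repeatedly, together with three classical results.

**Theorem 2.1** (see H. H. Schaefer [13, V.5.5]). *If $K$ is generating, every linear functional on $Y$ that is nonnegative on $K$ is continuous.*

**Theorem 2.2** (I. Singer [14], A. Pełczyński [12]). *Every nonreflexive Banach space $X_0$ contains a bounded basic sequence $(u_n)$ for which some $s\in X_0^*$ satisfies $s(u_n)=1$ for all $n$.*

The third goes back to V. Klee [9]. We include a proof.

**Lemma 2.3.** *Let $C$ be a closed convex cone in a finite-dimensional space $Z$. If $C+\mathbb Rc$ is closed for every $c\in C$, then $C$ is polyhedral.*

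*Proof.* We use induction on $\dim Z$. If $C$ contains a line, factor out that line and apply the induction hypothesis.

Suppose that $C$ is pointed, and let $c\in C\setminus\{0\}$. The closed cone $C+\mathbb Rc=\operatorname{cone}(C-c)$ contains a line. It inherits the hypothesis, since $C+\mathbb Rc+\mathbb Rc'=C+\mathbb R(c+c')$ for $c'\in C$. It is therefore polyhedral, and is generated by finitely many elements of $C-c$. Thus all its sufficiently short vectors belong to $C-c$.

If $c'=c+v\in C$ is close to $c$, it follows that $c+2v\in C$. Since $2c'=c+(c+2v)$, the point $c'$ spans an extreme ray only if it is proportional to $c$. By compactness of the unit sphere, $C$ has finitely many extreme rays. □

## 3. Closed faces and set relations associated with the quasi interior

**Definition 3.1.** *The cone $K$ is **admissible** if it is generating and no proper closed face of $K$ meets $Q$.*

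**Proposition 3.2.** *Let $Y$ be a Fréchet lattice with positive cone $K$. Then:*

(a) *$K$ is admissible;*

(b) *$q\wedge q'\in Q$ for all $q,q'\in Q$.*

*Proof.* (a) A lattice cone is generating. Let $q\in Q$ and $y\in K$. Since $\operatorname{cone}(K-q)$ is dense, there are $y_n\to y$ and $\lambda_n>0$ with $y_n\le\lambda_nq$. Then $0\le y_n^+\le\lambda_nq$ and $y_n^+\to y$. Hence every closed face containing $q$ contains $y$.

(b) Given $y\in K$, choose such sequences $(y_n)$ and $(y_n')$ for $q$ and $q'$. The positive elements $y_n^+\wedge (y_n')^+$ converge to $y$ and are dominated by multiples of $q\wedge q'$. Thus a functional in $K^+$ vanishing at $q\wedge q'$ vanishes on $K$, and so on $Y$. Apply (2.2). □

This covers $L^p(\mu)$ for $\sigma$-finite $\mu$, as well as $\ell^p$, $c_0$ and $\mathbb R^{\mathbb N}$. More generally, a generating cone is admissible if each point of $Q$ generates a dense face. In the terminology of R. Díaz Millán and V. Roshchina [3], this means that $Q$ is the face relative interior of $K$. Generating cones need not be admissible.

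**Example 3.3.** In $\ell^2$ let $B:=B_1+B_2$, where

$$B_1:=\{p\ge0:\|p\|\le1\},\qquad B_2:=\Big\{v\in\ell^1:\sum n^2v_n^2\le\sum v_n\Big\}.$$

Completing squares shows that $B_2$ is a compact ellipsoid. Hence $B$ is closed, bounded and convex, and $K:=\mathbb R_+(\{1\}\times B)$ is a closed pointed cone in $\mathbb R\times\ell^2$. It is generating because $B_1\subseteq B$.

Every nonzero $b\in B$ satisfies $\sum b_n\in(0,+\infty]$. Therefore $\mathbb R_+(1,0)$ is a proper closed face. On the other hand, $B_2$ contains small positive multiples of every finitely supported sequence with positive sum. These sequences are dense in $\ell^2$, so $(1,0)\in\operatorname{qi}K$.

Since $K$ has a bounded base, this example incidentally gives a negative answer to both questions of J. Glück and M. R. Weber in [4, Open Problem 2.5]. □

**Definition 3.4.** *For nonempty $A,B\subseteq Y$ we write:*

(a) *$A\trianglelefteq B$ if $B\subseteq A+Q$;*

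(b) *$A\prec B$ if $B\subseteq A+q+K$ for some $q\in Q$.*

The first relation is the relation $\trianglelefteq^l_{\operatorname{qi}K}$ of [5], and the second is its uniform version. Both are transitive, and $A\prec B$ implies $A\trianglelefteq B$. Following [5], a member $V$ of a family $\mathcal S$ belongs to $\text{l-Min}_{\rm qi}\,\mathcal S$ if $A\in\mathcal S$ and $A\trianglelefteq V$ imply $V\trianglelefteq A$.

We call $V$ **elementary** if $V+K=P+K$, where either $P$ is a singleton, or $P$ is a nonempty polytope and $Y$ is a Fréchet lattice with positive cone $K$. Elementary sets are minorized.

**Proposition 3.5.** *Let $V$ be elementary.*

(a) *If $A+K$ is convex, then $A\trianglelefteq V$ if and only if $A\prec V$.*

(b) *If $V\in\mathcal S$, then $V\in\text{l-Min}_{\rm qi}\,\mathcal S$ if and only if no $A\in\mathcal S$ satisfies $A\trianglelefteq V$.*

*Proof.* (a) If $A\trianglelefteq V$, then $P\subseteq A+Q$. Each vertex $v_i$ of $P$ belongs to $A+q_i$ for some $q_i\in Q$. The $q_i$ have a lower bound $q\in Q$, by Proposition 3.2 if there is more than one vertex. The convex set $A+q+K$ then contains $P+K$, and hence $V$.

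(b) By transitivity, it suffices to exclude $V\trianglelefteq V$. Take $y^*\in K^+\setminus\{0\}$ and a minimizer $p$ of $y^*$ on $P$. Then $\langle y^*,p\rangle=\inf_V y^*$. The relation $V\trianglelefteq V$ would give $p\in V+Q$, contrary to (2.2). □

## 4. Interpolation and positive operators

### 4.1. An interpolation theorem

When $\operatorname{int}K\ne\emptyset$, the sets $U+Q$ and $D-Q$ below are open and disjoint, and the theorem follows from connectedness. In general, neither set need have an interior point. The proof uses the classical observation that a convex set with convex complement has an additive gauge.

**Theorem 4.1.** *Let $K$ be admissible. Let $U,D\subseteq Y$ be nonempty convex $F_\sigma$ sets such that*

$$U+K\subseteq U,\qquad D-K\subseteq D,\qquad (U+Q)\cap D=\emptyset.$$

*Then for every $d\in D$ there is $t\in d+K$ with $t\notin(U+Q)\cup(D-Q)$.*

*Proof.* By translation we may take $d=0$. Suppose that $K\subseteq(U+Q)\cup(D-Q)$. Since $U+Q\subseteq U\setminus D$ and $D-Q\subseteq D\setminus U$, the cone $K$ is the disjoint union of the convex $F_\sigma$ sets

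$$U_0:=U\cap K=(U+Q)\cap K,\qquad D_0:=D\cap K=(D-Q)\cap K.\tag{4.1}$$

We have $0\in D_0$, and $U_0\ne\emptyset$ because $K$ is generating.

*Step 1: an additive gauge.* Define $\varphi:K\to[0,+\infty]$ by

$$\varphi(t):=\inf\{\lambda>0:t\in\lambda D_0\}.$$

This function is positively homogeneous, subadditive and monotone. Moreover,

$$\varphi(t)<1\ \Longrightarrow\ t\in D_0\ \Longrightarrow\ \varphi(t)\le1.\tag{4.2}$$

If $0<\lambda_i<\varphi(t_i)$ for $i=1,2$, then $t_i/\lambda_i\in U_0$. By convexity, $(t_1+t_2)/(\lambda_1+\lambda_2)\in U_0$, so $\varphi(t_1+t_2)\ge\lambda_1+\lambda_2$. Using monotonicity when some $\varphi(t_i)$ is zero, we conclude that $\varphi$ is additive. Therefore

$$N:=\{t\in K:\varphi(t)=0\},\qquad E:=\{t\in K:\varphi(t)<+\infty\}$$

are faces of $K$. Since $U_0\ne\emptyset$, we have $N\ne K$.

*Step 2: $N$ meets $Q$.* By (4.1), $0\in D-Q$, so there is $q_0\in Q\cap D_0$. If $\varphi(q_0)=0$, we are done. Otherwise put $t:=q_0/\varphi(q_0)$, so that $\varphi(t)=1$.

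If $t\in D_0$, then (4.1) gives $q\in Q$ with $t+q\in D_0$. Hence $1+\varphi(q)\le1$, and $q\in N$.

If $t\in U_0$, then (4.1) gives $q\in Q$ with $t-q\in U$. Suppose that $\varphi(q)>0$. Then $\lambda q\in U$ for some $\lambda>0$, and

$$\frac{\lambda}{1+\lambda}\,t=\frac1{1+\lambda}(\lambda q)+\frac{\lambda}{1+\lambda}(t-q)\in U_0.$$

This point has gauge less than one, which contradicts (4.2). Again $q\in N$.

*Step 3: one of the faces $N$, $E$ is closed.* Let

$$S:=\operatorname{cl}\{t\in K:\varphi(t)<1\}\subseteq K.$$

The space $S$ is completely metrizable and contains every $t\in K$ with $\varphi(t)\le1$. Its subset $S\cap D_0=S\setminus U_0$ is both a dense $G_\delta$ and an $F_\sigma$. By Baire's theorem it has nonempty interior in $S$. Thus there is an open set $O\subseteq Y$ with

$$\emptyset\ne O\cap S\subseteq D_0.\tag{4.3}$$

Suppose first that some $t\in O\cap S$ has $\varphi(t)=1$. Then $t+N\subseteq S$, and so $t+\operatorname{cl}N\subseteq S$. For $n\in\operatorname{cl}N$ and small $\varepsilon>0$, the point $t+\varepsilon n$ lies in $O\cap S$. Hence $1+\varepsilon\varphi(n)\le1$. This proves that $N$ is closed.

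Otherwise $\varphi<1$ on $O\cap S$. Choose $t\in O\cap S$ and an open convex neighbourhood $W$ of $0$ with $t+W\subseteq O$. For $w\in W\cap E$ we have $\varphi(t+w)<1$. Indeed, if this failed, the segment $[t,t+w]$ would contain a point of gauge one, and that point would belong to $O\cap S$. Thus $t+(W\cap E)\subseteq S$. Since $W$ is open,

$$t+(W\cap\operatorname{cl}E)\subseteq O\cap S.$$

It follows that $\varphi$ is finite on $W\cap\operatorname{cl}E$, and hence on the cone $\operatorname{cl}E$. So $E$ is closed.

*Step 4: conclusion.* The proper face $N$ meets $Q$, so by admissibility it is not closed. Hence $E$ is closed. As $E\supseteq N$ also meets $Q$, we obtain $E=K$.

Now $\varphi$ extends to a positive linear functional on $K-K=Y$, which is continuous by Theorem 2.1. It vanishes at a point of $Q$, so it is zero by (2.2). This contradicts $N\neq K$. □

### 4.2. Positive operators associated with a convex cone

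Given a convex cone $C$ in a finite-dimensional space $Z$, let $\mathcal L_+$ denote the set of linear operators $T:Z\to Y$ with $T(C)\subseteq K$.

**Theorem 4.2.** *Let $K$ be admissible and $C$ polyhedral. Let $M\subseteq Z\times Y$ be a convex $F_\sigma$ cone such that*

$$C\times K\subseteq M,\qquad \operatorname{pr}_ZM=Z,\qquad M\cap(\{0\}\times(-Q))=\emptyset.$$

*Then there is $T\in\mathcal L_+$ such that $y+Tz\notin-Q$ for all $(z,y)\in M$.*

*Proof.* First let $Z=\mathbb R^m$ and $C=C_1\times\dots\times C_m$, where each $C_i$ is $\mathbb R_+$ or $\{0\}$. We use induction on $m$; the case $m=0$ is trivial. With $e_m$ the last unit vector, put

$$U:=\{y:(-e_m,y)\in M\},\qquad D:=\{y:(e_m,-y)\in M\}.$$

These sets satisfy the hypotheses of Theorem 4.1. In particular, $u+q=d$ with $u\in U$, $q\in Q$ and $d\in D$ would give $(0,-q)\in M$. We obtain $t\notin(U+Q)\cup(D-Q)$. If $C_m=\mathbb R_+$, then $0\in D$, and we choose $t\in K$.

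Consider the convex cone

$$M':=\{(z',y+\sigma t):((z',\sigma),y)\in M\}\subseteq\mathbb R^{m-1}\times Y.$$

It is the projection of an $F_\sigma$ set along $\sigma\in\mathbb R$, so it is $F_\sigma$. It contains $C_1\times\dots\times C_{m-1}\times K$ and projects onto $\mathbb R^{m-1}$.

Suppose that $(\sigma e_m,y)\in M$ and $y+\sigma t=-q$ with $q\in Q$. By hypothesis $\sigma\ne0$. If $\sigma>0$, then $t+q/\sigma\in D$. If $\sigma<0$, then $t-q/|\sigma|\in U$. Both contradict the choice of $t$. Hence the induction hypothesis applies to $M'$ and gives an operator $T'$. The operator $T(z',\sigma):=T'z'+\sigma t$ has the required properties.

For a general polyhedral cone, write

$$C=\{z:\ell_i(z)\ge0\ (i\le p),\ \ \ell_i(z)=0\ (p<i\le m)\},$$

where $\ell_{p+1},\dots,\ell_m$ are linearly independent and some point of $C$ satisfies the first $p$ inequalities strictly. Put $L:=(\ell_1,\dots,\ell_m)$ and $\widetilde C:=\mathbb R^p_+\times\{0\}$. Then $C=L^{-1}(\widetilde C)$ and $L(Z)+\widetilde C=\mathbb R^m$. The convex cone

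$$\widetilde M:=\{(Lz+c,y):(z,y)\in M,\ c\in\widetilde C\}$$

is $F_\sigma$, contains $\widetilde C\times K$ and projects onto $\mathbb R^m$. If $Lz+c=0$, then $-z\in C$, so $(0,y)=(z,y)+(-z,0)\in M$ and $y\notin-Q$. The first part gives an operator $\widetilde T$ for $\widetilde M$, and we take $T:=\widetilde TL$. □

## 5. The Kuhn–Tucker theorem in set-valued optimization

In addition to (2.1), we now assume that

$$\begin{cases}X\text{ is a Banach space;}\\ Z\text{ is finite-dimensional;}\\ C\subseteq Z\text{ is a closed convex cone.}\end{cases}\tag{5.1}$$

**Definition 5.1.** *The pair $(F,G)$ is **regular** if*

$$\operatorname{epi}(F,G):=\{(x,y,z):y\in F(x)+K,\ z\in G(x)+C\}$$

*is closed and convex, and*

$$0\in\operatorname{int}\big(G(\operatorname{dom}F)+C\big).\tag{5.2}$$

Here $\operatorname{dom}F:=\{x:F(x)\ne\emptyset\}$. Since $Z$ is finite-dimensional, (5.2) is the quasi interior condition (5.10) of [5], taken over $\operatorname{dom}F$. The feasible set of $(P)$ is

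$$\Omega:=\{x\in\operatorname{dom}F:G(x)\cap(-C)\ne\emptyset\}.$$

A pair $(\bar x,\bar y)$ with $\bar x\in\Omega$ and $\bar y\in F(\bar x)$ is a **vector qi-solution** if $\bar y\notin F(\Omega)+Q$. A point $\bar x\in\Omega$ is a **qi-efficient solution** in the sense of [5] if $F(\bar x)\in\text{l-Min}_{\rm qi}\{F(x):x\in\Omega\}$.

### 5.1. The multiplier rule

**Theorem 5.2.** *Let $X$ be reflexive, $C$ polyhedral, $K$ admissible and $(F,G)$ regular. For a nonempty minorized set $V\subseteq Y$, the following are equivalent:*

(a) *no $x\in\Omega$ satisfies $F(x)\prec V$;*

(b) *there is $T\in\mathcal L_+$ such that no $x\in\operatorname{dom}F$ and $z\in G(x)+C$ satisfy $F(x)+Tz\prec V$.*

*If these statements hold and $V\subseteq F(\bar x)+K$ for a point $\bar x\in\Omega$, then $T$ can be chosen so that*

$$Tz=0\quad\text{for all }z\in G(\bar x)\cap(-C).\tag{5.3}$$

*Proof.* Taking $z=0$ shows that (b) implies (a). Assume (a), and define

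$$H:=\{(z,y):\text{there is }x\in X\text{ with }z\in G(x)+C\text{ and }V+y\subseteq F(x)+K\}.$$

This is the projection along $X$ of the closed convex set

$$\{(x,z,y):(x,v+y,z)\in\operatorname{epi}(F,G)\text{ for all }v\in V\}.$$

That set remains closed when $X$ carries its weak topology, in which $X$ is $\sigma$-compact. Hence $H$ is a convex $F_\sigma$ set. Since $H+(C\times K)\subseteq H$, the set

$$M:=(C\times K)\cup\bigcup_{\lambda>0}\lambda H$$

is a convex cone. Projecting along $\lambda\in(0,\infty)$ shows that it is $F_\sigma$.

Let $V\subseteq b+K$. If $y\in F(x)$ and $z\in G(x)+C$, then $(z,y-b)\in H$. Thus (5.2) gives $\operatorname{pr}_ZM=Z$. If $(0,-q)\in M$ with $q\in Q$, then $(0,-q/\lambda)\in H$ for some $\lambda>0$. This yields $x\in\Omega$ with $F(x)\prec V$, contrary to (a).

Let $T$ be given by Theorem 4.2. If $z\in G(x)+C$ and $V\subseteq F(x)+Tz+q+K$ with $q\in Q$, then $(z,-Tz-q)\in M$. This contradicts the choice of $T$, and (b) follows.

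For the last assertion, choose $z_1,\dots,z_r\in G(\bar x)\cap(-C)$ spanning the linear hull of that set. Then $(z_i,0)\in H$. The polyhedral cone $C':=C+\sum_i\mathbb R_+z_i$ therefore satisfies $C'\times K\subseteq M$. Applying Theorem 4.2 with $C'$ in place of $C$ gives $Tz_i\in K\cap(-K)=\{0\}$. □

With $V=F(\bar x)$, this is the Kuhn–Tucker theorem for the uniform set criterion. We now state it for the two solution concepts defined above.

**Theorem 5.3.** *Let $X$ be reflexive, $C$ polyhedral, $K$ admissible and $(F,G)$ regular. Let $\bar x\in\Omega$.*

(a) *For $\bar y\in F(\bar x)$, the pair $(\bar x,\bar y)$ is a vector qi-solution if and only if some $T\in\mathcal L_+$ satisfies (5.3) and*

$$\bar y\notin F(x)+T(G(x))+Q\quad\text{for all }x\in X.\tag{5.4}$$

(b) *If $F(\bar x)$ is elementary, then $\bar x$ is a qi-efficient solution if and only if some $T\in\mathcal L_+$ satisfies (5.3) and*

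$$F(\bar x)\in\text{l-Min}_{\rm qi}\{F(x)+Tz:x\in\operatorname{dom}F,\ z\in G(x)+C\}.\tag{5.5}$$

(c) *The following duality formula holds:*

$$F(\Omega)+Q=\bigcap_{T\in\mathcal L_+}\ \bigcup_{x\in X}\big(F(x)+T(G(x))+Q\big).$$

*Proof.* The relation $A\prec\{y\}$ means that $y\in A+Q$. Also $T(C)+Q=Q$ for $T\in\mathcal L_+$. Thus (a) and (c) are Theorem 5.2 for singletons $V$.

For (b), take $V=F(\bar x)$ and use Proposition 3.5. It applies because every member of the family in (5.5) becomes convex after adding $K$, and $F(\bar x)$ belongs to that family. □

**Remark 5.4.** In the notation of A. Grad [5], condition (5.5) says that $(-T,\bar x,0)$ is feasible for the dual problem $(LCD^{sv}_{\rm qi})$. By [5, Theorem 5.5], $-T$ is then a qi-efficient solution of that dual, with value $F(\bar x)$. Theorem 5.3(b) therefore obtains strong duality from efficiency itself, without (1.1). It does not contain [5, Theorem 5.7], which assumes (1.1) but allows nonclosed data, general values, and general spaces and constraint cones.

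**Remark 5.5.** The case $Y=\mathbb R^{\mathbb N}$ gives a theorem of the alternative. Let $f_n$ $(n\in\mathbb N)$ and $g_1,\dots,g_m$ be real lower semicontinuous convex functions on a closed convex subset $S$ of a reflexive Banach space. Assume that all $g_i$ are negative at some common point of $S$. Then the system

$$g_i(x)\le0\quad(i\le m),\qquad f_n(x)<0\quad(n\in\mathbb N)$$

has no solution in $S$ if and only if, for some numbers $t_{in}\ge0$, the system

$$f_n(x)+\sum_{i=1}^m t_{in}g_i(x)<0\quad(n\in\mathbb N)$$

has no solution in $S$.

Some restriction on $F(\bar x)$ is needed in Theorem 5.3(b), even in the plane.

**Example 5.6.** Let $K=\mathbb R^2_+$, $C=\mathbb R_+$ and $V=\{y\in K:y_1y_2\ge1\}$. On the set of $(a,s,v)\in\mathbb R\times\mathbb R\times\mathbb R^2$ with $0\le a\le\frac12$, $s\ge0$ and $v_1+v_2\ge s^2$, put

$$F(a,s,v):=(1-a)V+v,\qquad G(a,s,v):=\{a-s\}.$$

With empty values elsewhere, this pair is regular. If a feasible point satisfies $F(a,s,v)\trianglelefteq V$, then $v\le0$, because $V$ approaches both axes. Hence $v=0$ and $s=a=0$. But $V\trianglelefteq V$ is false, so the origin is qi-efficient.

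Let $Tz=zt$ with any $t\in\mathbb R^2$. If $t_1+t_2\le0$, the Lagrangian takes the value $\frac12V$ at $(\frac12,0,-\frac t2)$. Otherwise put $s=(t_1+t_2)/2$ and $q=\frac{s^2}2(1,1)$; the Lagrangian then takes the value $V-q$ at $(0,s,st-q)$. Since $\frac12V\trianglelefteq V$ and $V-q\trianglelefteq V$, condition (5.5) fails for every $T$. □

### 5.2. Necessity of the hypotheses

**Theorem 5.7.** *In addition to (2.1) and (5.1), assume that $Y$ is a separable reflexive Banach space, $\operatorname{int}K=\emptyset$, $\dim X\ge3$, and $C$ is not a subspace. Then the following are equivalent:*

(a) *$X$ is reflexive, $C$ is polyhedral and $K$ is admissible;*

(b) *for every regular pair and every vector qi-solution $(\bar x,\bar y)$, some $T\in\mathcal L_+$ satisfies (5.4);*

(c) *for every regular pair and every qi-efficient solution $\bar x$ with $F(\bar x)$ elementary, some $T\in\mathcal L_+$ satisfies (5.5).*

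*The equivalence remains true if (5.3) is required in (b) and (c).*

We keep these hypotheses for the rest of the section. Call a regular pair an **obstruction** if $0\in\Omega$, $F(0)=K$, and

- $F(x)\cap(-Q)=\emptyset$ for every $x\in\Omega$;
- for every $T\in\mathcal L_+$ there is $x$ with $\big(F(x)+T(G(x))\big)\cap(-Q)\ne\emptyset$.

The relation $A\trianglelefteq K$ is equivalent to $A\cap(-Q)\neq\emptyset$. Hence an obstruction refutes both (b) and (c), with $\bar x=0$ and $\bar y=0$.

Write $X=X_0\times\mathbb R$, where $X_0$ is a closed hyperplane. Three of our four obstructions come from one construction.

**Lemma 5.8.** *Let $\psi:Y\to[0,+\infty]$ be lower semicontinuous and sublinear, with $\psi\ge\|\cdot\|$. Suppose that $J:=\{\psi<+\infty\}$ is a face of $K$ containing a point $q\in Q$. Let $s\in X_0^*$, and let $R:X_0\to\mathcal P(Y)$ have a closed convex graph, with $R(0)=K$, $R(u)+K=R(u)$ for all $u$, and $\operatorname{dom}R\ne\{0\}$. Assume that:*

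(i) *if $u\in\operatorname{dom}R\setminus\{0\}$, then $s(u)>0$ and $R(u)\cap(J-K)=\emptyset$;*

(ii) *for every $t\in K\setminus J$ there is $u\neq0$ with $s(u)(t-q)\in R(u)$.*

*Then an obstruction exists.*

*Proof.* Since $C$ is not a subspace, there are $c\in C$ and $z^*\in C^+$ with $\langle z^*,c\rangle=1$. Put

$$F(u,a):=R(u)-\{d:\psi(d)^2\le a\},\qquad G(u,a):=\{z:\langle z^*,z\rangle\ge a-s(u)\}.$$

The graph of $F$ is convex. To see that it is closed, let $(u_n,a_n,y_n)\to(u,a,y)$, with $y_n+d_n\in R(u_n)$ and $\psi(d_n)^2\le a_n$. The bounded sequence $(d_n)$ has a subsequence converging weakly to some $d$. Closed convex sets are weakly closed, so $y+d\in R(u)$ and $\psi(d)^2\le a$.

We have $F+K=F$ and $G+C=G$. For $u\in\operatorname{dom}R\setminus\{0\}$, the set $G(u,0)$ is a neighbourhood of $0$. Hence the pair is regular. Also $0\in\Omega$ and $F(0)=K$.

A feasible point satisfies $0\le a\le s(u)$. If $u=0$, its value is $K$, which misses $-Q$. If $u\ne0$, its value misses $-Q$ by (i).

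Let $T\in\mathcal L_+$ and $t:=Tc\in K$. If $t\in J$, choose $a>0$ with $a\,\psi(t+q)^2\le1$. Then $-a(t+q)\in F(0,a)$ and $ac\in G(0,a)$, so the Lagrangian at $(0,a)$ contains $-aq$. If $t\notin J$, take $u$ from (ii). Since $-s(u)c\in G(u,0)$, the Lagrangian at $(u,0)$ contains $-s(u)q$. □

To verify (i) we shall use the following observation, valid for any face $J$ containing $q$:

$$t\in K\setminus J,\ \ \sigma\ge0\quad\Longrightarrow\quad(t-\sigma q+K)\cap(J-K)=\emptyset.\tag{5.6}$$

Indeed, a common point would give $t+k\in J$ for some $k\in K$.

*Proof of Theorem 5.7.* By Theorem 5.3, (a) implies (b) and (c), including (5.3). We construct an obstruction whenever (a) fails. In Steps 1 and 2, fix $u_0\in X_0$ and $s\in X_0^*$ with $s(u_0)=1$. Set-valued functions are empty wherever no value is specified.

*Step 1: $K$ is not generating.* Choose $y_0\notin K-K$. Take $J=K$ and any $q\in Q$, and let $\psi$ be the norm on $K$ and $+\infty$ elsewhere. Put $R(\sigma u_0):=\sigma y_0+K$ for $\sigma\ge0$. Lemma 5.8 applies, with (ii) vacuous.

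*Step 2: a proper closed face $J$ contains a point $q\in Q$.* Let $\psi$ be the norm on $J$ and $+\infty$ elsewhere. By separability, $K\setminus J=\bigcup_nW_n$, where each $W_n$ is a nonempty intersection of $K$ with a closed ball disjoint from $J$. The sets

$$\Gamma_n:=\{\mu(1,w):0\le\mu\le1,\ w\in W_n\}\subseteq\mathbb R\times Y$$

are convex and weakly compact. Choose $\varepsilon_n>0$ with $\sum_n\varepsilon_n\sup_{\gamma\in\Gamma_n}\|\gamma\|<\infty$. Then

$$\Gamma:=\Big\{\sum_n\varepsilon_n\gamma_n:\gamma_n\in\Gamma_n\Big\}$$

is convex and weakly compact, being a weakly continuous affine image of $\prod_n\Gamma_n$. Therefore

$$R(\sigma u_0):=\{t-\sigma q:(\sigma,t)\in\Gamma\}+K$$

has a closed convex graph, and $R(0)=K$.

If $(\sigma,t)\in\Gamma$ and $\sigma>0$, then $t\in\mu W_n+K$ for some $n$ and some $\mu>0$. As $J$ is a face, $t\notin J$, and (5.6) gives (i). For $t\in W_n$ we have $\varepsilon_n(t-q)\in R(\varepsilon_nu_0)$. This gives (ii) and $\operatorname{dom}R\ne\{0\}$, so Lemma 5.8 applies.

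*Step 3: $K$ is generating and $X$ is not reflexive.* Fix $q\in Q$. Since $q\notin\operatorname{int}K$, there are points outside $K$ at distance less than $4^{-n}$ from $q$. Separating them from $K$ gives $y_n^*\in K^+$ with

$$\|y_n^*\|=2^n,\qquad\langle y_n^*,q\rangle\le2^{-n}.$$

Put $\psi(t):=\|t\|+\sum_n\langle y_n^*,t\rangle$ on $K$, and $\psi:=+\infty$ elsewhere. Its domain $J$ is a face containing $q$. The face is proper: otherwise $(y_n^*)$ would be pointwise bounded on $K-K=Y$, contrary to the uniform boundedness principle.

The space $X_0$ is not reflexive. Take $s$ and the basic sequence from Theorem 2.2, and index the latter as $(u_{jn})_{j,n\ge1}$. For $\mu\in\ell^1_+(\mathbb N^2)$ put $\iota\mu:=\sum\mu_{jn}u_{jn}$. The map $\iota$ is injective and continuous, and $s(\iota\mu)=\|\mu\|_1$.

If $\iota\mu^i\to u$, then $\mu^i$ converges coordinatewise to the coefficient family $\mu\ge0$ of $u$, and $\|\mu^i\|_1\to s(u)=\sum\mu_{jn}$. Hence $\mu^i\to\mu$ in $\ell^1$.

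For those $\mu\ge0$ which satisfy $\sum_n\mu_{jn}=2^{-j}\|\mu\|_1$ for all $j$, define

$$R(\iota\mu):=\{t\in K:\langle y_n^*,t\rangle\ge4^j\mu_{jn}\text{ for all }j,n\}-\|\mu\|_1q.$$

The graph is convex, and it is closed by the preceding paragraph. Clearly $R(0)=K$ and $R+K=R$. If $\mu\ne0$, each $t$ in the set in braces satisfies

$$\sum_n\langle y_n^*,t\rangle\ge2^j\|\mu\|_1\quad\text{for all }j.$$

Thus $t\notin J$, and (5.6) gives (i).

Conversely, let $t\in K\setminus J$. Since $\sum_n\langle y_n^*,t\rangle=+\infty$, for each $j$ there are numbers $0\le\theta_{jn}\le\langle y_n^*,t\rangle$ with $\sum_n\theta_{jn}=2^j$. Put $\mu_{jn}:=4^{-j}\theta_{jn}$. Then $\|\mu\|_1=1$ and $t-q\in R(\iota\mu)$. This gives (ii) and $\operatorname{dom}R\neq\{0\}$, so Lemma 5.8 applies.

*Step 4: $C$ is not polyhedral.* By Lemma 2.3 there are $c\in C$ and

$$w\in\operatorname{cl}(C+\mathbb Rc)\setminus(C+\mathbb Rc).$$

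Fix $q\in Q$. There is $e\in Y\setminus(\mathbb R_+q-K)$, since otherwise $q$ would be a core point, hence an interior point, of the closed convex set $K$. As $Y$ is separable, some $y^*\in Y^*$ is strictly positive on $K\setminus\{0\}$; see [4, Theorem 2.6(a)].

Identify $\mathbb R^3$ with a subspace of $X$, and let $B_Z$ be the closed unit ball of $Z$. For $x=(\alpha,\beta,\gamma)\in\mathbb R^3_+$ put

$$F(x):=\alpha e-\beta q+\{v\in K-\gamma q:\langle y^*,v\rangle\ge0\},\qquad G(x):=\alpha B_Z-\beta w-\gamma c.$$

Then $F+K=F$, the graph of $F$ is closed and convex, and $z\in G(x)+C$ means that $\operatorname{dist}(z+\beta w+\gamma c,C)\le\alpha$. Since $G(1,0,0)=B_Z$, the pair is regular. Also $0\in\Omega$ and $F(0)=K$.

If $\alpha>0$, then $F(x)$ misses $-K$ by the choice of $e$. If $\alpha=0$ and $x$ is feasible, then $\beta w+\gamma c\in C$, which forces $\beta=0$. In that case $y^*\ge0$ on $F(x)$, so $F(x)$ misses $-Q$.

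Let $T\in\mathcal L_+$. If $Tc=0$, then $Tw\in K$ because $K$ is closed, and the Lagrangian at $(0,1,0)$ contains $-q-Tw\in-Q$. If $Tc\ne0$, choose $\varepsilon\in(0,1]$ with $\langle y^*,Tc-\varepsilon q\rangle\ge0$. Then $Tc-\varepsilon q\in F(0,0,1)$, and the Lagrangian at $(0,0,1)$ contains $-\varepsilon q$. Hence $(F,G)$ is an obstruction. □

## 6. An application to a problem with values in $\ell^2$

Scalarization produces multipliers of rank at most one, as in the proof of [5, Theorem 5.7]. The following problem shows that such multipliers do not suffice.

Let $m\ge1$ and $\frac12<\gamma_1<\dots<\gamma_m\le1$, and put $q_i:=(n^{-\gamma_i})_{n\ge1}\in\ell^2$. The space

$$\mathcal H:=\Big\{v:\sum n^2v_n^2<\infty,\ \ \sum v_n=0\Big\}$$

is a Hilbert space under the norm $(\sum n^2v_n^2)^{1/2}$. It is continuously and densely embedded in $\ell^2$. We consider $(P)$ with the data

$$\begin{cases}X:=\mathbb R^m\times\mathcal H,\quad Y:=\ell^2,\quad K:=\ell^2_+,\quad Z:=\mathbb R^m,\quad C:=\mathbb R^m_+;\\[2pt] F(\xi,v):=\big\{v-\sum_i\xi_iq_i\big\},\qquad G(\xi,v):=\{\xi\}.\end{cases}\tag{6.1}$$

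Here $Q$ consists of the sequences in $\ell^2$ with all coordinates positive. The pair is regular, and $K$ is admissible by Proposition 3.2.

At a feasible point we have $\xi\le0$. The coordinates of $v-\sum_i\xi_iq_i$ then have sum in $[0,+\infty]$, so they are not all negative. Hence $\bar x=0$ is a solution under both criteria.

The set $(F,G)(X)+K\times C$ is a dense convex cone in $\ell^2\times\mathbb R^m$. The origin therefore belongs to its quasi interior. Thus (1.1) fails, and no nonzero continuous linear functional supports this set. Nevertheless, Theorem 5.3 provides a positive multiplier. One such multiplier is $T\xi=\sum_i\xi_iq_i$, for which the Lagrangian has range $\mathcal H$.

Finally, every linear $T$ satisfying (5.4) with $\bar y=0$ is injective. Suppose that $T\xi=0$ with $\xi\ne0$. After a change of sign, the first nonzero entry of $\xi$ is positive. The sequence $p:=\sum_i\xi_iq_i$ is then eventually positive, and $\sum p_n=+\infty$. Choose $N$ such that $p_n>0$ for $n>N$ and $\sigma:=\sum_{n\le N}p_n>0$. Put

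$$v_n:=p_n-\frac{\sigma}{N}\quad(n\le N),\qquad v_n:=0\quad(n>N).$$

Then $v\in\mathcal H$ and $F(\xi,v)+T\xi=\{v-p\}\subseteq-Q$, which contradicts (5.4). Every multiplier for (6.1) therefore has rank $m$.
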